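# The Asymptotic Trade-Off between Bayes Regret and Worst-Task Regret in Hierarchical Gaussian Bandits with Finitely Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hierarchical Bayesian bandit, an agent serves $m$ related tasks for $n$ rounds each. Guan and Xiong proposed HierBayesUCB for this problem, with a gap-dependent Bayes regret bound $O(m\log(mn)\log n)$. We determine how far this rate can be lowered under a budget on the *worst-task regret*, the expected largest regret among the tasks. We consider a fixed nondegenerate Gaussian linear model with finitely many actions in general position. The task schedule is fixed in advance, and $m,n\to\infty$ with $\log m=n^{o(1)}$. Every policy with worst-task regret at most $W$ has per-task Bayes regret at least

$$\rho\sigma^2\Big[\tfrac12\log^2 n+2\log_+\frac mW\,\log_+\frac nW\Big]-o(\log(mn)\log n),$$

where $\sigma^2$ is the noise variance and $\rho$ is the prior density of the minimum gap at zero. A variant of HierBayesUCB attains this bound for every $W\ge\log^3(mn)\min\{m,\sqrt n\}$, and no policy achieves worst-task regret $o(\min\{m,\sqrt n\})$. In particular, the rate $m\log(mn)\log n$ is unavoidable when $W\le n^{1-\epsilon}$ for a fixed $\epsilon>0$. For $m\ge n$, HierBayesUCB has worst-task regret of the optimal order $\sqrt{n\log m}$, whereas hierarchical Thompson sampling suffers at least $n^{1-o(1)}$.

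## 1 Introduction

In a stochastic bandit, an agent repeatedly selects an action and observes a noisy reward. Its regret is the reward it loses by not knowing the best action. A service with many users faces many such problems at once. The hierarchical Bayesian bandit [2, 3, 4] models them as tasks whose parameters are drawn around a common unknown hyper-parameter.

Guan and Xiong [1] analyze two algorithms for the Gaussian linear version of this model, hierarchical Thompson sampling (HierTS) and hierarchical BayesUCB (HierBayesUCB). For finite action sets, they bound the Bayes regret of HierBayesUCB by a gap-dependent multiple of $m\log(mn)\log n$. They leave lower bounds open, and they note that their results do not reveal the effect of task similarity [1, Appendix E].

Two features of their bound are unusual for a criterion that sums over tasks. The confidence level $\delta=1/(mn)$ makes each task explore more as tasks are added, and the bound depends on the smallest gap among all $m$ tasks. The first feature can be avoided, as [1] observes, by taking $\delta=1/n$. Both features are natural, however, if the aim is to protect the worst-off task. We therefore ask how much Bayes regret such protection must cost.

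We make four contributions. They hold under Assumptions 3.1 and 3.2, and we describe them here for fixed covariances.

**(1)** We prove a lower bound on the Bayes regret of every policy with worst-task regret at most $W$. The constraint costs $2\rho\sigma^2\log_+(m/W)\log_+(n/W)$ per task.

**(2)** We match this bound, including its constant, by letting the confidence level of HierBayesUCB depend on the posterior variance. The match holds for all budgets above $\log^3(mn)\min\{m,\sqrt n\}$.

**(3)** Among policies with worst-task regret at most $n^{1/2+o(1)}$, the Bayes regret of the original HierBayesUCB can be improved by at most a factor $3+o(1)$. The factor is $1+o(1)$ when $\log m/\log n\to\infty$.

**(4)** HierTS has worst-task regret at least $\min\{m,n\}\,n^{-o(1)}$, although its prior is correct.

The theorems also allow the task covariance to shrink by a factor $\tau^2$, provided $n\tau^2$ grows polynomially in $n$. The trade-off then keeps its form, with $n\tau^2$ in place of $n$.

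## 2 Related Work

**Bayes Regret Bounds for a Single Task.** Lai [5] found the exact $\log^2 n$ asymptotics of the Bayes regret for independent arms; see also [6]. The first term of our trade-off is the counterpart of his constant. The corresponding part of our confidence level follows his index. Finite-time logarithmic bounds for BayesUCB appear in [7], and nearly matching polynomial bounds for Gaussian linear bandits appear in [8].

**Regret Bounds for Multi-Task Bandits.** The works [1, 2, 3, 4] bound the total Bayes regret from above. Huang et al. [9] study the minimax regret of collaborating heterogeneous linear bandits. Blanchard and Goyal [10] minimize the largest regret among groups with overlapping sets of common arms. In our model each task has its own parameter, and the maximum over tasks is taken inside the expectation.

**Expected Regret and Regret Tails.** The closest work in spirit concerns a single frequentist task. Fan and Glynn [11] show that asymptotically optimal algorithms have heavy regret tails, and that more exploration lightens them. Simchi-Levi, Zheng and Zhu [12] determine the order of the trade-off between expected regret and tail risk. Takeno and Iwazaki [13] give a two-armed Bayesian instance on which Thompson sampling has regret polynomial in $1/\delta$ with probability at least $\delta$. The principle that lighter tails require more exploration is therefore known. To our knowledge, the sharp trade-off below is new. Its lower bound covers policies that share data and try to make their failures coincide across tasks, which single-task tail bounds do not address.

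## 3 Problem Setting

We write $[m]=\{1,\dots,m\}$, $\log_+x=\max\{0,\log x\}$ and $\|a\|_M^2=a^\top Ma$.

**Hierarchical Gaussian Linear Bandit.** As in [1, 2], the hyper-parameter is $\mu_*\sim\mathcal N(\mu_q,\Sigma_q)$. Given $\mu_*$, the task parameters $\theta_1,\dots,\theta_m$ are independent with law $\mathcal N(\mu_*,\Sigma_0)$. In round $t$ the agent serves a set $\mathcal S_t\subseteq[m]$. For each $s\in\mathcal S_t$ it chooses $A_{s,t}\in\mathcal A\subset\mathbb R^d$ and observes $A_{s,t}^\top\theta_s+\varepsilon_{s,t}$, with independent noise $\varepsilon_{s,t}\sim\mathcal N(0,\sigma^2)$.

The schedule $(\mathcal S_t)$ is deterministic and serves each task exactly $n$ times. It may be sequential or concurrent. A policy may use the model, the schedule, private randomness, and the history $H_t$ of all tasks before round $t$.

**Two Regret Criteria.** Let $A_{s,*}$ be the optimal action of task $s$, which is almost surely unique, and let $R_s=\sum_{t:\,s\in\mathcal S_t}(A_{s,*}-A_{s,t})^\top\theta_s$. The multi-task Bayes regret and the worst-task regret are

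$$\mathcal{BR}=\mathbb E\sum_{s\in[m]}R_s,\qquad \mathcal{WR}=\mathbb E\max_{s\in[m]}R_s .$$

**Assumption 3.1** *(General Position) The set $\mathcal A$ is finite and $|\mathcal A|\ge2$. Any two actions are linearly independent, and no three lie on a line.*

This holds for the $K$-armed bandit. It also holds almost surely for actions drawn independently from a density in dimension $d\ge2$, as in the experiments of [1].

**Assumption 3.2** *(Asymptotic Regime) The quantities $d,\mathcal A,\mu_q$, $\sigma>0$ and the positive definite matrices $\Sigma_q,\Sigma$ are fixed. The task covariance is $\Sigma_0=\tau^2\Sigma$, where $\tau\in(0,1]$ may depend on $n$. As $n\to\infty$, we have $m\to\infty$, $\log m=n^{o(1)}$, and $n\tau^2\ge n^\kappa$ for a fixed $\kappa>0$.*

Fixed covariances correspond to $\tau=1$. Throughout, we write

$$N=n\tau^2,\qquad \ell=\log(mn),$$

so that $\ell=n^{o(1)}$. All statements concern sufficiently large $n$. Positive constants $c,C$ depend only on the fixed quantities. All $o(\cdot)$ terms are uniform over policies, schedules and budgets.

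**Gap Density.** Let $\Delta_{s,\min}$ be the gap between the two best actions of task $s$, and define

$$\rho=\lim_{x\downarrow0}\mathbb P(\Delta_{s,\min}\le x)/x .$$

Lemma A.1 shows that the limit exists and that $c\le\rho\le C$.

## 4 Algorithm

The posterior of $\theta_s$ given $H_t$ is a Gaussian $\mathcal N(\hat\mu_{s,t},\hat\Sigma_{s,t})$, computed in [1, Eq. (3)]. Put $v_{s,t}(a)=\|a\|_{\hat\Sigma_{s,t}}$. HierTS plays the best action for a sample from this posterior. HierBayesUCB maximizes $a^\top\hat\mu_{s,t}+\sqrt{2\log(1/\delta)}\,v_{s,t}(a)$.

We replace the constant $\log(1/\delta)$ by a function of the posterior width. For a budget $W\ge1$, define

$$h_W(x)=\begin{cases}\log_+(nx^2)+\log_+(m/W)\,\mathbf 1\{x\ge W/(n\tau)\},&0<x<\tau,\\ \ell,&x\ge\tau.\end{cases}\tag{1}$$

This function is nondecreasing and takes values in $[0,\ell]$.

> **Algorithm 1** Graded HierBayesUCB
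>
> 1. **Input:** exploration function $h$. Set $\beta(v)=\sqrt{2h(\ell^3v)}$.
> 2. **For** each round $t$:
>    - For each $s\in\mathcal S_t$, play $A_{s,t}\in\arg\max_{a\in\mathcal A}\{a^\top\hat\mu_{s,t}+\beta(v_{s,t}(a))\,v_{s,t}(a)\}$.
>    - Observe the rewards and update the posterior.

The choice $h\equiv\ell$ is HierBayesUCB with $\delta=1/(mn)$. The choice $h=h_W$ adds exploration only at those scales where a mistake could exceed the budget. None of the algorithms we analyze uses forced exploration.

## 5 Regret Bounds

All results in this section are under Assumptions 3.1 and 3.2. The trade-off is described by

$$F(W)=\rho\sigma^2\Big[\tfrac12\log^2N+2\log_+\frac mW\,\log_+\frac NW\Big].$$

For $W\ge\min\{m,\sqrt N\}$, direct integration gives

$$F(W)=2\rho\sigma^2\int_{n^{-1/2}}^{\tau}h_W(x)\,\frac{dx}x .\tag{2}$$

Table 1: Regret bounds for fixed covariances and $m\ge n$. The notation $\Delta_{\min}^\epsilon$ is explained in Remark 5.1.

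| Result | Policy | Worst-task regret | Bayes regret per task |
|---|---|---|---|
| [1, Thm 5.2] | HierBayesUCB | not studied | $O(\mathbb E[1/\Delta^\epsilon_{\min}]\log(mn)\log n)$ |
| Theorem 5.1 | any | if $\le n^{1/2+o(1)}$ | $\ge(1-o(1))\rho\sigma^2\log m\log n$ |
| Theorem 5.2 | Algorithm 1 | $\le n^{1/2+o(1)}$ | $\le(1+o(1))\rho\sigma^2\log m\log n$ |
| Theorem 5.3 | any | $\Omega(\sqrt{n\log m})$ | |
| Theorem 5.4 | HierBayesUCB | $O(\sqrt{n\log m})$ | $\le(1+o(1))\rho\sigma^2\log(mn)\log n$ |
| Theorem 5.5 | HierTS | $\ge n^{1-o(1)}$ | |

### 5.1 Matching Bayes Regret Bounds under a Worst-Task Budget

**Theorem 5.1** *(Lower Bound) Every policy with $\mathcal{WR}\le W$ satisfies*

$$\mathcal{BR}\ge m\,[F(W)-o(\ell\log n)].$$

**Theorem 5.2** *(Matching Upper Bound) Let $W\ge\ell^3\min\{m,\sqrt N\}$. Algorithm 1 with $h=h_W$ satisfies $\mathcal{WR}\le W$ and*

$$\mathcal{BR}\le m\,[F(W)+o(\ell\log n)].$$

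We draw three conclusions. **(1)** At this order of accuracy, a budget is free if $W\ge m$ or $W\ge N$. Below both thresholds, its price is a product of two logarithms. **(2)** The error is negligible relative to $F(W)$ whenever $m$ is polynomial in $n$, or $W\le N^{1-\epsilon}$ for a fixed $\epsilon>0$. **(3)** Apart from the bounded constant $\rho$, task similarity enters only through the effective horizon $N$.

### 5.2 The Smallest Attainable Worst-Task Regret

The next result shows that Theorem 5.2 covers all feasible budgets, except those within a factor $O(\ell^3)$ of the smallest.

**Theorem 5.3** *(Feasible Budgets)* **(a)** *Every policy satisfies*

$$\mathcal{WR}\ge c\,\min\{m,\sqrt N\}\sqrt{1+\log_+(m/\sqrt N)} .$$

**(b)** *If $m\le\sqrt N$, the infimum of $\mathcal{WR}$ over all policies is*

$$\tfrac12\rho\sigma^2\,m\log^2(N/m^2)+o(m\log^2n),$$

*and Algorithm 1 with $h=h_m$ attains this expression.*

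### 5.3 Regret Bounds for HierBayesUCB and HierTS

**Theorem 5.4** *(Both Regrets of HierBayesUCB) With $\delta=1/(mn)$, HierBayesUCB satisfies*

$$\mathcal{BR}\le(1+o(1))\,\rho\sigma^2m\,\ell\log N,\qquad \mathcal{WR}\le C\min\{m\ell\log n,\ \sqrt{n\ell},\ \ell^{3/2}\sqrt N\}.$$

For $\tau=1$, Theorem 5.3 shows that this worst-task bound is optimal up to a constant whenever $m\le n^{1/2-\epsilon}$ or $m\ge n^{1/2+\epsilon}$, for a fixed $\epsilon>0$.

**Corollary 5.1** *(Limits on Improving HierBayesUCB) Let $\tau=1$.*

**(a)** *For fixed $\epsilon>0$, every policy with $\mathcal{WR}\le n^{1-\epsilon}$ has $\mathcal{BR}=\Omega(m\log(mn)\log n)$.*

**(b)** *Every policy with $\mathcal{WR}\le n^{1/2+o(1)}$ has*

$$\mathcal{BR}\ge(1-o(1))\,\rho\sigma^2m\log(\max\{m,\sqrt n\})\log n .$$

*HierBayesUCB with $\delta=1/(mn)$ meets this constraint and is within a factor $3+o(1)$ of the bound. The factor is $1+o(1)$ if $\log m/\log n\to\infty$.*

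***Proof.*** Since $\ell\le2\log n+\log_+(m/n)$, we have $F(n^{1-\epsilon})\ge\rho\sigma^2\min\{1/4,2\epsilon\}\,\ell\log n$. This gives (a). For (b), note that

$$F(n^{1/2+o(1)})=\rho\sigma^2\log(\max\{m,\sqrt n\})\log n+o(\ell\log n)$$

and $\ell\le3\log\max\{m,\sqrt n\}$. Now apply Theorems 5.1 and 5.4. $\square$

**Remark 5.1** *(Comparison with the Earlier Upper Bound)* The bound in [1, Theorem 5.2] contains the factor $\mathbb E[1/\Delta^\epsilon_{\min}]$, where $\Delta^\epsilon_{\min}=\max\{\epsilon,\min_s\Delta_{s,\min}\}$ and $\epsilon=1/(mn)$. This factor grows with $m$. For $\tau=1$, the number of tasks with $\Delta_{s,\min}\le1/m$ has mean at least $c$ and second moment at most $C$. It is therefore positive with constant probability, and the factor is at least $cm$. Theorem 5.4 gives the rate $m\log(mn)\log n$ without this factor.

**Theorem 5.5** *(Worst-Task Regret of HierTS) HierTS satisfies $\mathcal{WR}\ge\min\{m,N\}\,n^{-o(1)}$.*

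For $m\ge N$, this is the square of the worst-task regret of HierBayesUCB, up to a factor $n^{o(1)}$. The separation holds in every model that satisfies our assumptions.

### 5.4 Technical Novelties

**(1)** The lower bounds start from the change of measure of Lai and Robbins [14]. We apply it to the event that task $s$ is the *only* task with large regret. These events are disjoint, so their probabilities add however the policy couples the tasks. A second-moment bound handles the dependence through $\mu_*$.

**(2)** The sharp upper bounds need confidence statements that remain valid conditionally on a very small gap. We obtain them from a ratio of posterior densities of the gap, in the spirit of the prior-posterior ratio martingale [15]. This one-dimensional process accounts for the data of all tasks.

**(3)** For HierTS, we combine this process with probability matching [16] and the odds comparison of Agrawal and Goyal [17]. They show that HierTS explores less than a small worst-task regret requires.

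## 6 Conclusions

For finite action sets in general position, we determined the asymptotic Bayes regret cost of protecting the worst-off task. The rate $m\log(mn)\log n$ of Guan and Xiong is necessary once the worst-task regret must be polynomially smaller than $n$. A graded confidence level attains the sharp constant for almost the entire range of budgets. Our results keep the dimension and the action set fixed. Finite-sample versions, infinite action sets and semi-bandit feedback are not treated here.

# APPENDIX

## A Auxiliary Lemmas

Let $T_{s,t}(a)$ count the plays of $a$ in task $s$ before round $t$, and let $T_s(a)$ be the final count.

Fix an ordered pair $(a,b)$ of distinct actions. We call the remaining actions *other actions*, and write $T_s^{\circ}$ for their total count in task $s$. Let $g_s=(a-b)^\top\theta_s$, with prior density $f\le C$. For a fixed task $s$, put

$$D_t=(a-b)^\top\hat\mu_{s,t},\qquad w_t=\|a-b\|_{\hat\Sigma_{s,t}},\qquad \xi_t=(g_s-D_t)/w_t .$$

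Given $H_t$, the variable $\xi_t$ is standard normal.

**Lemma A.1** *For $g,\gamma\ge0$, define*

$$p_{ab}(g,\gamma)=f(g)\,\mathbb P\big((a-a')^\top\theta_s\ge\gamma\text{ for all other actions }a'\ \big|\ g_s=g\big),$$

*and let $\rho_{ab}=p_{ab}(0,0)$. Then*

$$|p_{ab}(g,\gamma)-\rho_{ab}|\le C\min\{1,g+\gamma\},\qquad \rho=\sum_{(a,b)}\rho_{ab}.$$

*Moreover, $c\le\rho_{ab}\le C$ if $[a,b]$ is an edge of the convex hull of $\mathcal A$, and $\rho_{ab}=0$ otherwise.*

***Proof.*** The covariance of $\theta_s$ lies between $\Sigma_q$ and $\Sigma_q+\Sigma$, so all estimates below are uniform in $\tau$.

Given $g_s=g$, the variables $(a-a')^\top\theta_s$ are jointly Gaussian. Their covariance does not depend on $g$, and their means are affine in $g$ with bounded slopes. Their variances are at least $c$, because $a-a'$ is not parallel to $a-b$. Since $f$ is bounded and Lipschitz, the first claim follows.

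By the same non-collinearity, the probability that two suboptimal actions both have gap at most $x$ is $O(x^2)$. Hence

$$\mathbb P(\Delta_{s,\min}\le x)=\sum_{(a,b)}\int_0^xp_{ab}(g,0)\,dg+O(x^2),$$

which gives the formula for $\rho$.

Finally, $\rho_{ab}>0$ exactly when some $\theta\perp(a-b)$ has $(a-a')^\top\theta>0$ for all other actions $a'$. This says that $[a,b]$ is an edge. Continuity in $\tau\in[0,1]$ gives the uniform lower bound. $\square$

**Lemma A.2** *Under every policy, $c/n\le w_t^2\le C$, and*

$$v_{s,t}(b)^2\le\frac{\sigma^2}{T_{s,t}(b)},\qquad v_{s,t}(b)^2\le C\tau^2+\frac{\sigma^2}{\sum_zT_{z,t}(b)},\qquad w_t^2\le\frac{\sigma^2}{T_{s,t}(a)}+\frac{\sigma^2}{T_{s,t}(b)} .$$

***Proof.*** The posterior covariance depends only on the counts, so we may compute it for a fixed design. There it is at most the mean squared error of any estimator. The three displayed bounds follow by using the sample mean of $b$ in task $s$, its sample mean over all tasks, and the difference of two sample means in task $s$. The second estimator has mean squared error at most $2\|b\|_{\Sigma_0}^2+\sigma^2/\sum_zT_{z,t}(b)$.

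The prior variance gives $w_t^2\le C$. Revealing $\mu_*$ can only reduce the variance, and it leaves a posterior precision of at most $C(\tau^{-2}+n)I\preceq2CnI$. $\square$

**Lemma A.3** *(Confidence Given the Gap) For every policy and all $g\in\mathbb R$, $x\ge0$, $w>0$, $\alpha>1$,*

$$f(g)\,\mathbb P(\exists t:\ w\le w_t\le\alpha w,\ \xi_t\ge x\mid g_s=g)\le C\exp\Big(-\frac{x^2}2\big[1-(1-1/\alpha)^2\big]\Big).\tag{3}$$

*Consequently, for $0\le x\le\sqrt{2\ell}$,*

$$f(g)\,\mathbb P(\max_t\xi_t\ge x\mid g_s=g)\le C\ell^2e^{-x^2/2}.\tag{4}$$

***Proof.*** Let $\pi_t$ be the posterior density of $g_s$, and put $L_t=\pi_t(g-xw)/\pi_t(g)$. By Bayes' rule, $L_t$ equals $f(g-xw)/f(g)$ times the likelihood ratio of $H_t$ under $g_s=g-xw$ against $g_s=g$. Given $g_s=g$, it is therefore a nonnegative martingale with mean at most $C/f(g)$.

With $r=xw/w_t$, we have $\log L_t=r\xi_t-r^2/2$. At a time witnessing the event in (3), $r\in[x/\alpha,x]$ and $\log L_t\ge x^2/2-(x-r)^2/2$. The maximal inequality for nonnegative martingales gives (3).

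For (4), take $\alpha=1+\ell^{-1/2}$. The exponent in (3) is then at most $1-x^2/2$. By Lemma A.2, at most $C\ell^2$ intervals $[w,\alpha w]$ cover the range of $w_t$. $\square$

## B Proofs for the Lower Bounds on All Policies

Fix $\eta\in(0,1/8]$. Constants $c_\eta,C_\eta$ and the threshold on $n$ may depend on $\eta$. Let $[a,b]$ be an edge, and let $\Delta>0$ and $J$ satisfy

$$0\le J\le2\ell,\qquad n\Delta^2\ge2(2\sigma^2J+1),\qquad \Delta\le\tau/\ell^3 .\tag{5}$$

Define a set of parameters with gap close to $\Delta$, and an event on which task $s$ explores little:

$$\Theta=\Theta_{ab}(\Delta)=\{\theta:\ \Delta\le(a-b)^\top\theta<(1+\eta)\Delta,\ \ (a-a')^\top\theta\ge1/\ell\text{ for all other }a'\},$$

$$U_s=\{T_s(b)\le2\sigma^2J/\Delta^2,\ \ T_s^\circ\le1/\Delta^2\}.$$

By Lemma A.1, uniformly in $\Delta$,

$$P_\Theta:=\mathbb P(\theta_s\in\Theta)=(1+o(1))\,\rho_{ab}\,\eta\Delta .\tag{6}$$

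If $\theta_s\in\Theta$ and $U_s$ does not occur, then (5) gives

$$R_s\ge\min\{2\sigma^2J/\Delta,\ 1/(\ell\Delta^2)\}=2\sigma^2J/\Delta .\tag{7}$$

Let $M=\#\{s:\theta_s\in\Theta\}$. The parameters are independent given $\mu_*$, and $\mathbb P(\theta_s\in\Theta\mid\mu_*)\le C\Delta/\tau$. Thus $\mathbb EM^2\le mP_\Theta(1+Cm\Delta/\tau)$. For $x\ge c_\eta n\Delta$, the Cauchy–Schwarz and Markov inequalities yield

$$\frac{\mathbb E[M\,\mathbf 1\{\max_sR_s\ge x\}]}{mP_\Theta}\le C_\eta\sqrt Q,\qquad Q:=\frac{\mathcal{WR}}{mn\Delta^2}+\frac{\mathcal{WR}}{n\tau\Delta}.\tag{8}$$

**Lemma B.1** *Under (5), the average $\bar p=\frac1m\sum_s\mathbb P(U_s\mid\theta_s\in\Theta)$ satisfies*

$$\bar p\le2\eta+C_\eta\frac{e^{(1+6\eta)J}\,\mathcal{BR}}{mn\Delta^2},\tag{9}$$

$$\bar p\le2\eta+C_\eta\frac{e^{(1+6\eta)J}\,\mathcal{WR}}{mn\Delta^2}+C_\eta\sqrt Q .\tag{10}$$

***Proof.*** **(1) Shifting one task.** By linear independence, there is a fixed vector $u_0$ with $a^\top u_0=0$ and $b^\top u_0=1$. Put $u=(1+2\eta)\Delta u_0$ and $x=\eta n\Delta/2$.

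On $U_s$ we have $T_s(a)\ge n/2$, by (5). On $\Theta+u$, action $b$ beats $a$ by at least $\eta\Delta$. Therefore

$$U_s\cap\{\theta_s\in\Theta+u\}\subseteq\{R_s\ge x\}.\tag{11}$$

**(2) Changing the measure.** Consider the joint density of $\mu_*$, all task parameters and the full history. Replace $\theta_s$ by $\theta_s+u$ and keep everything else fixed. The policy factors do not change, so the density is multiplied by $\exp(Z_0-I_0/2+Z_1-I_1/2)$, where

$$Z_0=-u^\top\Sigma_0^{-1}(\theta_s-\mu_*),\qquad I_0=\|u\|^2_{\Sigma_0^{-1}},$$

$$Z_1=\sigma^{-2}\sum_{t:\,s\in\mathcal S_t}(u^\top A_{s,t})\,\varepsilon_{s,t},\qquad I_1=\sigma^{-2}\sum_{t:\,s\in\mathcal S_t}(u^\top A_{s,t})^2 .$$

We have $Z_0\sim\mathcal N(0,I_0)$ with $I_0\le C\ell^{-6}$. Since $\Delta\ge n^{-1/2}$, it follows that $\mathbb P(Z_0<-1)\le\eta P_\Theta$.

On $U_s$ we have $I_1\le\bar I:=2(1+2\eta)^2J+C$. Given all parameters, $\exp(-rZ_1-r^2I_1/2)$ has mean one for every real $r$. Chernoff's bound then shows that the event

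$$\{I_1\le\bar I,\ Z_1<-\sqrt{2\bar I\log(1/\eta)}\}$$

has conditional probability at most $\eta$.

Remove these two exceptional events from $U_s\cap\{\theta_s\in\Theta\}$. This discards probability at most $2\eta P_\Theta$. On what remains, the density factor is at least $c_\eta e^{-(1+6\eta)J}$, because $(1+2\eta)^2\le1+5\eta$ and $\sqrt{2\bar I\log(1/\eta)}\le\eta J+C_\eta$.

Let $E_s$ be any event determined by the history and $(\theta_z)_{z\ne s}$. It is unaffected by the shift, so (11) gives

$$\mathbb P(\theta_s\in\Theta,\,U_s,\,E_s)\le2\eta P_\Theta+C_\eta e^{(1+6\eta)J}\,\mathbb P(R_s\ge x,\,E_s).\tag{12}$$

**(3) Summing over tasks.** Take $E_s$ to be the sure event, and use $\sum_s\mathbb P(R_s\ge x)\le\mathcal{BR}/x$. Dividing by $mP_\Theta$ proves (9).

Next take $E_s=\{\max_{z\ne s}R_z<x\}$. The events $\{R_s\ge x\}\cap E_s$ are disjoint, so their probabilities sum to at most $\mathcal{WR}/x$. Also,

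$$\sum_s\mathbb P(\theta_s\in\Theta,E_s^c)\le\mathbb E[M\mathbf 1\{\max_sR_s\ge x\}].$$

Combining these facts with (8) and (12) proves (10). $\square$

***Proof of Theorem 5.3(a).*** Take $\eta=1/8$, $J=1+\frac12\log_+(m/\sqrt N)$ and $\Delta^2=2(2\sigma^2J+1)/n$. Conditions (5) hold because $N\ge n^\kappa$. Put

$$V=\frac{\mathcal{WR}}{\min\{m,\sqrt N\}\sqrt J}.$$

Then $Q\le CV$ and $e^{(1+6\eta)J}\le e^2\max\{1,m/\sqrt N\}$. So (10) gives $\bar p\le1/4+C(V+\sqrt V)$.

Since $2\sigma^2J/\Delta\ge cn\Delta$, equations (7) and (8) give $1-\bar p\le C\sqrt V$. Adding the two inequalities shows that $V\ge c$. $\square$

**A grid of gaps.** For $y\in[n^{-1/2},\tau]$, let $x_k=(1+\eta)^kn^{-1/2}$, where $k\ge0$ ranges over the indices with $x_k\le yn^{-2\eta}$. For a function $h$ of the form (1), set

$$\Delta_k=n^\eta x_k,\qquad J_k=h(x_k)/(1+6\eta).$$

Every pair $(\Delta_k,J_k)$ satisfies (5). The sets $\Theta_{ab}(\Delta_k)$ are disjoint over $k$ and ordered edges $(a,b)$, because $(1+\eta)\Delta_k<1/\ell$.

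As $h$ is nondecreasing and bounded by $\ell$,

$$\eta\sum_kh(x_k)\ge\int_{n^{-1/2}}^yh(x)\,\frac{dx}x-\ell(2\eta\log n+1).$$

This remains true when the grid is empty. Together with (6), it gives

$$\sum_{(a,b),k}\mathbb P\big(\theta_s\in\Theta_{ab}(\Delta_k)\big)\frac{2\sigma^2J_k}{\Delta_k}\ge2\rho\sigma^2\int_{n^{-1/2}}^yh(x)\,\frac{dx}x-C\eta\,\ell\log n,\tag{13}$$

where $C$ does not depend on $\eta$.

***Proof of Theorem 5.1.*** By Theorem 5.3(a), $W\ge c\min\{m,\sqrt N\}$. Raising $W$ to $\min\{m,\sqrt N\}$ if necessary changes $F(W)$ by $O(\ell)$, so we may assume (2). We may also assume $\mathcal{BR}\le m\ell^3$, since $F(W)\le C\ell^2$.

Use the grid with $y=\tau$ and $h=h_W$. We claim that $\bar p\le3\eta$ at every grid point.

- If $W\ge m$ or $x_k<W/(n\tau)$, then $e^{(1+6\eta)J_k}=n^{1-2\eta}\Delta_k^2$. Now (9) gives $\bar p\le2\eta+C_\eta\ell^3n^{-2\eta}$.
- Otherwise, $e^{(1+6\eta)J_k}=n^{1-2\eta}\Delta_k^2\,m/W$ and $Q\le n^{-2\eta}+n^{-\eta}$. Now (10) gives $\bar p\le2\eta+C_\eta n^{-\eta/2}$.

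By (7) and disjointness, $\mathcal{BR}/m$ is at least $1-3\eta$ times the left side of (13). Hence $\mathcal{BR}/m\ge F(W)-C\eta\,\ell\log n$. Since $\eta$ is arbitrary, the theorem follows. $\square$

***Proof of the lower bound in Theorem 5.3(b).*** Here $\ell\le\frac32\log n$, and we may assume $\mathcal{WR}\le m\ell^3$. Use the grid with $y=\tau/m$ and $h=h_m$. The middle term of (10) is at most $C_\eta\ell^3n^{-2\eta}$. Since $m\le\sqrt N$, we also have $Q\le2\ell^3n^{-\eta}$. Thus $\bar p\le3\eta$ at every grid point.

Let $\Theta_*$ be the union of the grid sets. Then

$$\max_sR_s\ge\sum_sR_s\,\mathbf 1\{s\text{ is the only task with }\theta_s\in\Theta_*\}.$$

Given $(\mu_*,\theta_s)$, the probability that another task lies in $\Theta_*$ is at most $Cm\cdot yn^{-\eta}/\tau\le\eta$. So $\mathcal{WR}/m$ is at least $1-4\eta$ times the left side of (13). The integral in (13) equals $\frac14\log^2(N/m^2)$, and $\eta$ is arbitrary. $\square$

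## C Proofs for the Upper Bounds of HierBayesUCB and Algorithm 1

Let $h\equiv\ell$ or $h=h_W$. Fix any ordered pair $(a,b)$ of distinct actions, and put

$$R_s^{ab}=\mathbf 1\{A_{s,*}=a\}\,g_sT_s(b).$$

Then $R_s=\sum_{(a,b)}R_s^{ab}$, so it suffices to bound each pair.

**(1) A condition for playing $b$.** Call a round *regular* for task $s$ if $\xi_t\le\sqrt{2\ell}$. Define

$$\zeta_s=\min\{\sqrt{2\ell},\ \max\{0,\max_t\xi_t\}\}.$$

Say that task $s$ *fails* if $g_s>0$ and $\zeta_s>\beta(g_s/\ell)$.

Suppose that $a$ is optimal, that $s$ does not fail, and that $b$ is played in a regular round. Write $v_a=v_{s,t}(a)$ and $v_b=v_{s,t}(b)$. The index rule gives $D_t\le\beta(v_b)v_b-\beta(v_a)v_a$. Since $\xi_t\le\zeta_s$ and $w_t\le v_a+v_b$,

$$g_s\le(\beta(v_b)+\zeta_s)v_b+(\zeta_s-\beta(v_a))v_a .$$

The last term is nonpositive if $v_a\ge g_s/\ell$, and is at most $\sqrt{2/\ell}\,g_s$ otherwise. Considering the cases $v_b>g_s$ and $v_b\le g_s$ separately, we obtain

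$$v_b\ge u_s:=\frac{(1-\sqrt{2/\ell})\,g_s}{\beta(g_s)+\zeta_s+1}\ge\frac{c\,g_s}{\sqrt\ell}.\tag{14}$$

By Lemma A.2, task $s$ has at most $1+\sigma^2/u_s^2$ such plays.

**(2) Decomposing the regret.** Define

$$X_s=\mathbf 1\{A_{s,*}=a,\ g_s\le\tau\ell\}\,g_s\min\{n,\sigma^2/u_s^2\},\qquad Y_s=ng_s\,\mathbf 1\{s\text{ fails}\}.$$

We claim that there are variables $Z_s\ge0$ with

$$R_s^{ab}\le|g_s|+X_s+Y_s+Z_s,\qquad \mathbb E\sum_sZ_s\le C\ell\log n .\tag{15}$$

The first three terms cover failed tasks, and regular rounds of tasks with $g_s\le\tau\ell$. Three sources of regret remain.

*Irregular rounds.* A round is irregular with probability at most $e^{-\ell}$. Its expected cost is at most $\ell e^{-\ell}+\mathbb E[|g_s|\mathbf 1\{|g_s|>\ell\}]\le2\ell e^{-\ell}$. Over all $mn$ interactions, this gives at most $2\ell$.

*Atypical parameters.* Let $g_*=(a-b)^\top\mu_*$, and let $\mathcal E$ be the event that $|g_s-g_*|\le\tau\ell/2$ for all $s$. Then $\mathbb P(\mathcal E^c)\le2me^{-c\ell^2}$. By Cauchy–Schwarz, the total expected regret on $\mathcal E^c$ is $o(1)$.

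*Large gaps.* On $\mathcal E$, consider the plays covered by (14) in tasks with $g_s>\tau\ell$. For these tasks, $g_s/2\le g_*\le3g_s/2$. Therefore

$$v_b^2\ge cg_*^2/\ell\ge c\tau^2\ell/4 .$$

Since $\ell\to\infty$, the pooled bound in Lemma A.2 forces $\sum_zT_{z,t}(b)\le C\ell/g_*^2$ at each such play.

The last round containing such a play contributes at most one play per task, which we charge to $|g_s|$. All earlier such plays, over all tasks, cost at most $C\ell\,g_*^{-1}\mathbf 1\{g_*>\tau\ell/2\}$. This has expectation $O(\ell\log n)$, because $g_*$ has a bounded density and $\tau\ge n^{-1/2}$. This proves (15).

We also record two consequences of the Gaussian prior:

$$\mathbb E\max_s|g_s|\le C\sqrt\ell,\qquad \mathbb P(\exists s:|g_s|\le\tau\ell)\le\mathbb P(|g_*|\le2\tau\ell)+\mathbb P(\mathcal E^c)\le C\tau\ell.\tag{16}$$

**(3) Bounding $X_s$.** Combining (4) with $f\le C$ and integrating over $x$ gives $f(g)\,\mathbb E[(\zeta_s+1)^2\mid g_s=g]\le C\log\ell$. Since $\beta\le\sqrt{2\ell}$, expanding the square in $u_s^{-2}$ shows that, uniformly in $g>0$,

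$$f(g)\,\mathbb E[X_s\mid g_s=g]\le\frac{2\sigma^2p_{ab}(g,0)\,h(\ell^3g)+o(\ell)}{g}.$$

Fix $y\in[n^{-1/2},\tau]$ and integrate over $n^{-1/2}\le g\le y\ell^2$. Replacing $p_{ab}(g,0)$ by $\rho_{ab}$ costs $O(\ell\log\ell)$, by Lemma A.1. Substituting $x=\ell^3g$ and removing the range $x\in[y,y\ell^5]$ costs the same order. Gaps below $n^{-1/2}$ contribute at most $C\int_0^{n^{-1/2}}ng\,dg=O(1)$. As $\log\ell=o(\log n)$,

$$\mathbb E[X_s\mathbf 1\{g_s\le y\ell^2\}]\le2\rho_{ab}\sigma^2\int_{n^{-1/2}}^yh(x)\,\frac{dx}x+o(\ell\log n).\tag{17}$$

For $y=\tau$, the left side equals $\mathbb EX_s$.

When $X_s>0$, equation (14) gives $X_s\le\min\{ng_s,C\ell/g_s\}\le C\sqrt{n\ell}$. Combining this with (16) and (17),

$$\mathbb E\max_sX_s\le C\overline W,\qquad \overline W:=\min\{m\ell\log n,\ \sqrt{n\ell},\ \ell^{3/2}\sqrt N\}.\tag{18}$$

**(4) Bounding $Y_s$.** If $h\equiv\ell$, no task fails and $Y_s=0$. Let $h=h_W$. Failure then requires $\ell^2g_s<\tau$. For an interval $I\subseteq(0,\tau)$, equation (4) and the substitution $x=\ell^2g$ give

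$$\mathbb E[Y_s\mathbf 1\{\ell^2g_s\in I\}]\le C\ell^{-2}\int_I nx\,e^{-h_W(x)}\,dx .$$

Since $\int_0^\tau nx\,e^{-\log_+(nx^2)}dx\le\ell$, we get $\mathbb EY_s\le C/\ell$.

For the maximum over tasks, split at $\ell^2g_s=W/(n\tau)$. Above this point the integrand has the extra factor $\min\{1,W/m\}$, so the expected sum over all tasks is at most $CW/\ell$. Below it, $Y_s\le W/(\tau\ell^2)$, and by (16) some task fails with probability at most $C\tau\ell$. Hence

$$\mathbb EY_s\le C/\ell,\qquad \mathbb E\max_sY_s\le CW/\ell.\tag{19}$$

***Proof of Theorems 5.2 and 5.4.*** Sum (15) over tasks and pairs. Equations (17) and (19), together with $m\to\infty$, give

$$\frac{\mathcal{BR}}m\le2\rho\sigma^2\int_{n^{-1/2}}^\tau h(x)\,\frac{dx}x+o(\ell\log n).$$

For $h=h_W$, the main term is $F(W)$ by (2). For $h\equiv\ell$, it is $\rho\sigma^2\ell\log N$, and $\log N\ge\kappa\log n$.

Now take the maximum over tasks in (15), and note that $\ell\log n\le\overline W$. For $h\equiv\ell$, we obtain $\mathcal{WR}\le C\overline W$. For $h=h_W$, we obtain $\mathcal{WR}\le C\overline W+CW/\ell$. This is at most $W$, because $\overline W\le\ell^2\min\{m,\sqrt N\}\le W/\ell$. $\square$

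***Proof of the upper bound in Theorem 5.3(b).*** Take $h=h_m$. Bound the maximum of $X_s$ over tasks with $g_s\le\tau\ell^2/m$ by their sum. By (17) with $y=\tau/m$, these tasks contribute at most

$$\tfrac12\rho_{ab}\sigma^2m\log^2(N/m^2)+o(m\log^2n).$$

For the remaining tasks, $X_s\le Cm/(\tau\ell)$. By (16), their maximum has expectation $O(m)$. The other terms of (15) contribute $O(m+\ell\log n)=o(m\log^2n)$. Summing over pairs completes the proof. $\square$

## D Proof for the Worst-Task Regret of HierTS

***Proof of Theorem 5.5.*** Fix an edge $[a,b]$ and $0<\eta\le\min\{1/8,\kappa/4\}$. Take

$$\Delta=\tau n^{-\eta},\qquad J=(1+5\eta)\log N,$$

which satisfy (5). Fix a task $s$, and write $\mathbb P_\Theta,\mathbb E_\Theta$ for conditioning on $\theta_s\in\Theta$. We show that $\mathbb P_\Theta(U_s)\ge1/2$ and then apply Lemma B.1. All rounds below are rounds of task $s$.

**(1) Plays of other actions.** Given $H_t$, the sample $\tilde\theta$ and the parameter $\theta_s$ are independent and identically distributed. Except with probability $2|\mathcal A|e^{-\ell}$, the regret of the round is therefore at most

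$$(A_{s,*}-A_{s,t})^\top(\theta_s-\tilde\theta)\le2\sqrt\ell\,\big(v_{s,t}(A_{s,*})+v_{s,t}(A_{s,t})\big).$$

Regret of at least $1/\ell$ then forces one of these two widths to be at least $\ell^{-3/2}/4$. The two widths have the same law. By Lemma A.2, the second is this large in at most $C\ell^3$ rounds. So the expected number of rounds with regret at least $1/\ell$ is at most $C\ell^3$. Dividing by (6),

$$\mathbb E_\Theta T_s^\circ\le C_\eta\ell^3/\Delta .\tag{20}$$

In particular, $\mathbb P_\Theta(T_s^\circ>\Delta^{-2})=o(1)$.

**(2) The posterior odds.** Apply (3) with $\alpha=2$, $w=2^j\Delta$ and $x=C_1+\eta\sqrt{|j|}$, for each $j\in\mathbb Z$. Sum over $j$, integrate over $g\in[\Delta,(1+\eta)\Delta]$, and divide by (6). For a large enough constant $C_1=C_1(\eta)$, with $\mathbb P_\Theta$-probability at least $3/4$, every round satisfies

$$\xi_t\le C_1+\eta\sqrt{1+|\log_2r_t|},\qquad r_t:=\Delta/w_t .$$

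Call a round satisfying this inequality *good*. When $\theta_s\in\Theta$, we have $D_t/w_t\ge r_t-\xi_t$. In a good round it follows that $D_t/w_t\ge\psi(r_t)$, where

$$\psi(r)=(1-\eta)r-C_1-1-2\eta\sqrt{\log_+(1/r)}$$

is increasing.

Let $\Phi$ be the standard normal distribution function. HierTS plays $b$ only if $(a-b)^\top\tilde\theta\le0$. Conditionally on $(H_t,\theta_s)$, a good round thus satisfies

$$\mathbb P(A_{s,t}=b)\le\Phi(-\psi(r_t)),\qquad \mathbb P(A_{s,t}=b)\le\omega(r_t)\,\mathbb P(A_{s,t}\ne b),\tag{21}$$

where $\omega(r)=\Phi(-\psi(r))/\Phi(\psi(r))$ is decreasing. For $z\ge0$ we have $ce^{-z^2}\le\Phi(-z)\le e^{-z^2/2}$. These estimates give $\omega(r)\le C_\eta r^{-1/2}$ for $r\le1$, and $\omega(r)\le C_\eta e^{-r^2/8}$ for $r\ge1$.

**(3) Plays of $b$.** Put $k=2(1+4\eta)\sigma^2\log N/\Delta^2$. We count the plays of $b$ in good rounds with $T_{s,t}(b)\ge k$, in two cases.

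*Case $T_{s,t}(a)\ge k/\eta$.* Lemma A.2 gives $r_t^2\ge2(1+4\eta)\log N/(1+\eta)$. Since $(1-\eta)^2(1+4\eta)>1+\eta$, we have $\psi(r_t)\ge\sqrt{2\log N}$ for large $n$. By the first bound in (21), the expected number of these plays is at most $n/N\le\Delta^{-2}$.

*Case $T_{s,t}(a)<k/\eta$.* Here $T_{s,t}(b)>\eta T_{s,t}(a)$, so Lemma A.2 gives $r_t\ge c_\eta\Delta\sqrt{T_{s,t}(a)+1}$. By the second bound in (21), the expected number of these plays is at most

$$\mathbb E_\Theta\sum_t\omega\big(c_\eta\Delta\sqrt{T_{s,t}(a)+1}\big)\mathbf 1\{A_{s,t}\ne b\}\le\sum_{j\ge1}\omega(c_\eta\Delta\sqrt j)+\omega(c_\eta\Delta)\,\mathbb E_\Theta T_s^\circ .$$

The sum is at most $\int_0^\infty\omega(c_\eta\Delta\sqrt z)\,dz\le C_\eta\Delta^{-2}$. By (20), the last term is at most $C_\eta\ell^3\Delta^{-3/2}\le\Delta^{-2}$.

The two cases together have expected count at most $C_\eta\Delta^{-2}$. By Markov's inequality, their count is at most $\eta\sigma^2\log N/\Delta^2$ with $\mathbb P_\Theta$-probability $1-o(1)$. If, in addition, all rounds are good, then

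$$T_s(b)\le k+1+\eta\sigma^2\log N/\Delta^2\le2\sigma^2J/\Delta^2 .$$

Together with step (1), this gives $\mathbb P_\Theta(U_s)\ge3/4-o(1)\ge1/2$ for every task.

**(4) Applying Lemma B.1.** We have $n\Delta^2=Nn^{-2\eta}$, $n\tau\Delta=Nn^{-\eta}$ and $(1+6\eta)J\le(1+15\eta)\log N$. With $V=n^{17\eta}\,\mathcal{WR}/\min\{m,N\}$, inequality (10) gives

$$\tfrac12\le\tfrac14+C_\eta(V+\sqrt V).$$

Hence $\mathcal{WR}\ge c_\eta n^{-17\eta}\min\{m,N\}$. Since $\eta$ is arbitrary, the theorem follows. $\square$
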